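\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A reflection proof of exact recovery\\for sketch-and-solve $k$-means clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Clum, Mixon, Villar and Xie that separated clusters can be recovered exactly by solving the Peng--Wei relaxation on a small random sample. The proof reflects each cluster onto every other cluster, and it keeps these reflections fixed when the data is sampled. A single inequality then shows both that the sampled relaxation is tight and that every data point is labeled correctly. The argument is self-contained. It also removes one of the two separation hypotheses and gives a sketch size that does not depend on the dimension.
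\end{abstract}

\section{Introduction}

The $k$-means problem asks for a partition of $n$ points in Euclidean space into $k$ clusters that are concentrated about their centroids.
When the data has pronounced clusters, the optimal partition can be read off from the semidefinite program (SDP) of Peng and Wei~\cite{PengW:07}.
This program has an $n\times n$ matrix variable, which puts large datasets out of reach.
The \textit{sketch-and-solve} remedy is to solve the SDP on a random sample, and then send each data point to the nearest of the resulting centroids.

Clum, Mixon, Villar and Xie~\cite[Theorem~2]{ClumMVX:22} proved that this procedure finds the optimal partition of any suitably separated dataset, using a sample whose size is governed by the geometry of the clusters and not by $n$.
Their separation hypothesis is a \textit{proximity condition}, which Li, Li, Ling, Strohmer and Wei~\cite{LiLLSW:20} had shown to make the SDP tight, and their strategy is to verify that the sample inherits it.
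The condition involves the hyperplanes that bisect pairs of centroids.
Sampling shifts and tilts these hyperplanes, and it also perturbs the cluster sizes and spectral norms.
Controlling these effects and the final assignment takes nine lemmas, on top of the scalar and matrix Bernstein inequalities and the main theorem of~\cite{LiLLSW:20}.

In this paper, we observe that the hyperplanes need not move.
Tightness can be certified with arbitrary orthogonal matrices, one for each pair of clusters, and so the reflections in the \textit{original} bisectors can be used for the sample.
We never verify the proximity condition for the sample.

\subsection{Summary of contributions}

\begin{itemize}
\item
A proof of the exact recovery theorem of~\cite{ClumMVX:22} from two short lemmas, both proved from scratch.
One concentration estimate per cluster accounts for all of the randomness, and one geometric inequality accounts for both the SDP step and the assignment step.
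Neither the theorem of~\cite{LiLLSW:20} nor any matrix concentration inequality is invoked.
(See Section~\ref{sec.proof}.)
\item
A stronger statement, at no extra cost.
The hypothesis in~\cite{ClumMVX:22} that bounds the cluster radii by half the distance between centroids is dropped.
The sketch size is given in closed form, is free of the dimension, and never exceeds the one obtained in~\cite{ClumMVX:22}.
(See Section~\ref{sec.exact}.)
\end{itemize}

\subsection{Related work}

Awasthi et al.~\cite{AwasthiBCKVW:15} and Iguchi et al.~\cite{IguchiMPV:17} constructed dual certificates for the Peng--Wei relaxation of data drawn from separated balls.
Building on these, Li et al.~\cite{LiLLSW:20} obtained a deterministic criterion in the style of Kumar and Kannan~\cite{KumarK:10}.
The use of reflections, and the Cauchy--Schwarz estimate that accompanies them, should be credited to~\cite{LiLLSW:20}: when its orthogonal matrices are the bisecting reflections, our Lemma~\ref{lem.tight} is a primal rendering of their certificate.
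What we add is to leave these matrices free, to hold them fixed under sampling, and to obtain the assignment step from the same inequality.

Subsampled SDPs were analyzed for graph clustering in~\cite{MixonX:21,AbdallaB:22} and for Gaussian mixtures in~\cite{ZhuangCY:22}.
Those guarantees depend on a random model for the data.
For deterministic data under the proximity condition, the only earlier proof we know of is the one in~\cite{ClumMVX:22}.
That paper also develops high-confidence lower bounds on the $k$-means value, a separate topic that we do not revisit.

Dimension-free Bernstein inequalities for random vectors are classical~\cite{Yurinskii:76,Pinelis:94}, and Lemma~\ref{lem.sample} is one of them.
We include a proof because it takes only a few lines.
It follows the method of Pinelis~\cite{Pinelis:94}, with $\exp\sqrt{1+\|z\|^2}$ in place of $\cosh\|z\|$.

\subsection{Roadmap}

Section~\ref{sec.prelim} fixes notation.
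Section~\ref{sec.exact} states the algorithm and the theorem, and compares the theorem with the original.
After some remarks in Section~\ref{sec.discussion}, the entire proof is given in Section~\ref{sec.proof}.

\section{Preliminaries and notation}
\label{sec.prelim}

We follow the notation of~\cite{ClumMVX:22}.
The data is a tuple $X=\{x_i\}_{i\in[n]}$ in $\mathbb{R}^d$, and $\Pi(n,k)$ consists of the partitions of $[n]:=\{1,\ldots,n\}$ into $k\geq2$ nonempty sets.
A nonempty set $S\subseteq[n]$ has indicator vector $1_S$ and centroid $c_S:=\frac{1}{|S|}\sum_{i\in S}x_i$.
Its centered data matrix $X_S\in\mathbb{R}^{d\times n}$ has $i$th column $x_i-c_S$ for $i\in S$, and zeros elsewhere.
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{2\to2}$ for the spectral norm.

Put $(D_X)_{ij}:=\|x_i-x_j\|^2$.
Up to a positive factor in the objective, the Peng--Wei relaxation is
\[
\text{minimize}
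\quad
\operatorname{tr}(D_XZ)
\quad
\text{subject to}
\quad
Z1=1,\quad\operatorname{tr}Z=k,\quad Z\geq0,\quad Z\succeq0,
\]
where $Z\geq0$ is meant entrywise, and $Z\succeq0$ means that $Z$ is symmetric and positive semidefinite.
Each $\Gamma\in\Pi(n,k)$ gives a feasible point $Z_\Gamma$ whose value is twice the $k$-means cost of $\Gamma$:
\[
Z_\Gamma:=\sum_{S\in\Gamma}\frac{1}{|S|}1_S1_S^\top,
\qquad
\operatorname{tr}(D_XZ_\Gamma)=2\sum_{S\in\Gamma}\sum_{i\in S}\|x_i-c_S\|^2.
\]
Note that $Z_\Gamma$ is the orthogonal projection onto the span of $\{1_S\}_{S\in\Gamma}$.

\section{Sketch-and-solve clustering}
\label{sec.exact}

We first recall the proximity condition of~\cite{LiLLSW:20}.
Fix $\Gamma\in\Pi(n,k)$ with distinct centroids.
For distinct $S,T\in\Gamma$, the hyperplane that bisects $c_S$ and $c_T$ has base point and unit normal
\[
m_{ST}:=\frac{c_S+c_T}{2},
\qquad
w_{ST}:=\frac{c_S-c_T}{\|c_S-c_T\|}.
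\]
With $\sigma^2:=\sum_{R\in\Gamma}\|X_R\|_{2\to2}^2$, define a margin and a threshold by
\[
\alpha_{ST}:=\min_{i\in S}\langle x_i-m_{ST},w_{ST}\rangle,
\qquad
\beta_{ST}:=\frac{\sigma}{2}\Big(\frac{1}{|S|}+\frac{1}{|T|}\Big)^{1/2}.
\]
The proximity condition asks that every margin exceed its threshold:
\[
\operatorname{prox}(X,\Gamma):=\min_{\substack{S,T\in\Gamma\\S\neq T}}(\alpha_{ST}-\beta_{ST})>0.
\]
Next, put
\[
\Delta:=\min_{\substack{S,T\in\Gamma\\S\neq T}}\|c_S-c_T\|,
\quad
r:=\max_{S\in\Gamma}\max_{i\in S}\|x_i-c_S\|,
\quad
\pi_{\min}:=\min_{S\in\Gamma}\frac{|S|}{n},
\quad
\pi_{\max}:=\max_{S\in\Gamma}\frac{|S|}{n}.
\]
In the terminology of~\cite{ClumMVX:22}, a \textit{shape parameter} is a function of $d$, $k$, $\pi_{\max}$, $\Delta/r$, $\operatorname{prox}(X,\Gamma)/r$ and $\pi_{\min}$.
The following theorem concerns their procedure, which we restate as Algorithm~\ref{alg.exact}.

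\begin{algorithm}[t]
\SetAlgoLined
\KwData{$X\in(\mathbb{R}^d)^n$, an integer $k\geq2$, a sampling rate $p\in(0,1]$}
\KwResult{A partition of $[n]$}
Place each $i\in[n]$ in $W$ independently with probability $p$\\
Solve the Peng--Wei relaxation for $X':=\{x_i\}_{i\in W}$, and read off a partition of $W$\\
Assign each point of $X$ to the nearest centroid of this partition
\caption{Sketch-and-solve $k$-means clustering~\cite{ClumMVX:22}\label{alg.exact}}
\end{algorithm}

\begin{theorem}[cf.\ Theorem~2 in~\cite{ClumMVX:22}]
\label{thm.main}
Consider the shape parameter
\[
C(X,\Gamma):=\frac{18\log_2(2ek)}{\pi_{\min}}\bigg(1+\frac{3r^2}{\pi_{\min}\operatorname{prox}(X,\Gamma)^2}\bigg)^2,
\]
taken to be $\infty$ when the proximity condition fails.
\begin{itemize}
\item[(a)]
If $\operatorname{prox}(X,\Gamma)>0$, then $C(X,\Gamma)<\infty$.
If in addition $\epsilon\in(0,\frac12)$ and
\[
\mathbb{E}|W|>C(X,\Gamma)\cdot\log(1/\epsilon),
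\]
then Algorithm~\ref{alg.exact} returns $\Gamma$ with probability at least $1-\epsilon$.
\item[(b)]
$C(X,\Gamma)$ increases with $k$, decreases with $\operatorname{prox}(X,\Gamma)/r$ and with $\pi_{\min}$, and is constant in $d$, $\pi_{\max}$ and $\Delta/r$.
\end{itemize}
\end{theorem}

Here is the idea of the proof.
Take $x$ from cluster $S$ and $y$ from cluster $T$, and reflect $y$ in the bisector.
This brings $y$ closer to $x$, and the squared distance drops by exactly four times the product of their distances to the bisector.
A drop of more than $4\beta_{ST}^2$ for all such pairs makes the SDP tight, and the proximity condition provides this with room to spare.
The spare room pays for recentering the clusters at their sample centroids.
Finally, taking $y$ to be a sample centroid shows that $x$ is assigned correctly.

Theorem~\ref{thm.main} contains Theorem~2 in~\cite{ClumMVX:22}.
That result assumes $r\leq\Delta/2$ as well, and it asks for a shape parameter that grows with $d$, $k$, $\pi_{\max}$ and shrinks with the other three quantities.
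(If strict monotonicity in all six is wanted, multiply $C$ by $d(1+\pi_{\max})(1+r/\Delta)$.)
Nothing is lost quantitatively, either.
Let $C_0$ be the parameter defined by the last two inequalities in Section~7 of~\cite{ClumMVX:22}, and put $t:=\pi_{\min}\operatorname{prox}(X,\Gamma)^2/r^2$.
Since $\pi_{\max}\geq1/k\geq\pi_{\min}$ and $36k^3(d+1)\geq(2ek)^{5/2}$, those inequalities give
\[
C_0
\geq\frac{\log_2(36k^3(d+1))}{\pi_{\min}}\max\Big\{96,\frac{140}{t^2}\Big\}
\geq\frac{\log_2(2ek)}{\pi_{\min}}\max\Big\{240,\frac{350}{t^2}\Big\}
\geq C,
\]
where the last step uses $18(1/\sqrt{240}+3/\sqrt{350})^2<1$.

\section{Discussion}
\label{sec.discussion}

The proof below uses the sample only through its moments of order $0$, $1$ and $2$ in each cluster.
Any subset whose moments are nearly proportional to those of the data would therefore serve as a sketch, whether or not it is random.
We measure the error in the second moments with the Frobenius norm, which is why the dimension plays no role.
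As in~\cite{ClumMVX:22}, the sketch size grows like $(r/\operatorname{prox}(X,\Gamma))^4$ when the proximity condition barely holds.
We have not tried to optimize this rate, and it would be interesting to know the best dependence on this ratio and on $\pi_{\min}$.

\section{Proof of Theorem~\ref{thm.main}}
\label{sec.proof}

Throughout, we write $u_i:=x_i-c_S$ for $i\in S\in\Gamma$.
We begin with the criterion for tightness.

\begin{lemma}
\label{lem.tight}
Let $X\in(\mathbb{R}^d)^n$ and $\Gamma\in\Pi(n,k)$.
Suppose that for all distinct $S,T\in\Gamma$, there is an orthogonal matrix $Q_{ST}$ such that
\[
\|x_i-x_j\|^2>\|u_i-Q_{ST}u_j\|^2+4\beta_{ST}^2
\qquad
\text{for all }i\in S,\ j\in T.
\]
Then $Z_\Gamma$ is the only minimizer of the Peng--Wei relaxation for $X$.
\end{lemma}

\begin{proof}
Put $Q_{SS}:=I$ and $P:=I-Z_\Gamma$, and define $G_{ij}:=\langle u_i,Q_{ST}u_j\rangle$ for $i\in S$ and $j\in T$.
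Since the columns of $X_S$ sum to zero and vanish outside $S$, we have $X_S=X_SP$.
Thus, for every $v\in\mathbb{R}^n$, Cauchy--Schwarz gives
\[
v^\top Gv
=\sum_{S,T\in\Gamma}\langle X_Sv,Q_{ST}X_Tv\rangle
\leq\bigg(\sum_{S\in\Gamma}\|X_S\|_{2\to2}\,\big\|(Pv)|_S\big\|\bigg)^2
\leq\sigma^2\,v^\top Pv.
\]
Let $Z$ be feasible, and put $z_{ST}:=1_S^\top Z1_T=z_{TS}$.
We use $Z\succeq0$, and then $\operatorname{tr}Z=k$ and $\sum_Tz_{ST}=|S|$, to get
\[
2\operatorname{tr}(GZ)
\leq2\sigma^2\operatorname{tr}(PZ)
=2\sigma^2\sum_{S\in\Gamma}\Big(1-\frac{z_{SS}}{|S|}\Big)
=2\sigma^2\sum_{S\neq T}\frac{z_{ST}}{|S|}
=\sum_{S\neq T}4\beta_{ST}^2z_{ST},
\]
where the last two sums run over ordered pairs.
Now $(D_X)_{ij}$ equals $\|u_i\|^2+\|u_j\|^2-2G_{ij}$ when $i$ and $j$ share a cluster.
Otherwise, by hypothesis, it exceeds this quantity by more than $4\beta_{ST}^2$.
Since $Z\geq0$ and $Z1=1$, it follows that
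\[
\operatorname{tr}(D_XZ)
\geq2\sum_{i\in[n]}\|u_i\|^2-2\operatorname{tr}(GZ)+\sum_{S\neq T}4\beta_{ST}^2z_{ST}
\geq2\sum_{i\in[n]}\|u_i\|^2
=\operatorname{tr}(D_XZ_\Gamma).
\]
Equality forces $Z_{ij}=0$ whenever $i$ and $j$ lie in different clusters, and then $Z1_S=1_S$ for every $S\in\Gamma$.
These $k$ eigenvalues exhaust the trace of $Z\succeq0$, and so $Z=Z_\Gamma$.
\end{proof}

\begin{lemma}[cf.~\cite{Yurinskii:76,Pinelis:94}]
\label{lem.sample}
Let $\{v_i\}_{i\in S}$ be finitely many vectors in a Euclidean space with $\|v_i\|^2\leq3$, and let $\{b_i\}_{i\in S}$ be independent $\mathsf{Bernoulli}(p)$ variables.
Then for $\delta\in(0,1)$,
\[
\mathbb{P}\bigg\{\Big\|\sum_{i\in S}(b_i-p)v_i\Big\|\geq\delta p|S|\bigg\}
\leq\exp\Big(1-\frac{\delta^2p|S|}{18}\Big).
\]
\end{lemma}

\begin{proof}
The vectors $\xi_i:=\frac{\delta}{9}(b_i-p)v_i$ satisfy $\mathbb{E}\xi_i=0$, $\|\xi_i\|\leq1$ and $\mathbb{E}\|\xi_i\|^2\leq\delta^2p/27$.
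Put $f(z):=\sqrt{1+\|z\|^2}$, fix $z$, and let $Y:=f(z+\xi_i)-f(z)$.
Then $|Y|\leq\|\xi_i\|$ since $f$ is $1$-Lipschitz, while Jensen's inequality and $f\geq1$ give
\[
\mathbb{E}Y\leq\sqrt{f(z)^2+\mathbb{E}\|\xi_i\|^2}-f(z)\leq\tfrac12\mathbb{E}\|\xi_i\|^2.
\]
Hence $\mathbb{E}e^Y\leq\mathbb{E}(1+Y+Y^2)\leq1+\frac32\mathbb{E}\|\xi_i\|^2\leq e^{\delta^2p/18}$.
Adding the independent $\xi_i$ one at a time, starting from $f(0)=1$, we obtain $\mathbb{E}\exp f(\sum_i\xi_i)\leq\exp(1+\delta^2p|S|/18)$.
The event in question implies $f(\sum_i\xi_i)\geq\delta^2p|S|/9$, and so Markov's inequality gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Part (b) and the finiteness of $C$ can be read from the formula.
For the rest, we use $r$ only as an upper bound on the $\|u_i\|$.
If $r=0$, the strict inequality in the hypothesis lets us replace it by a small positive number.
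We may therefore rescale so that $r=1$.
Put
\[
\gamma:=\operatorname{prox}(X,\Gamma),
\qquad
\eta:=\frac{\pi_{\min}\gamma^2}{3},
\qquad
\delta:=\frac{\eta}{1+\eta},
\qquad\text{so that}\qquad
C=\frac{18\log_2(2ek)}{\pi_{\min}\delta^2}.
\]
Write $S':=S\cap W$ and $\Gamma':=\{S':S\in\Gamma\}$, and let $\beta_{S'T'}$ denote the thresholds of $(X',\Gamma')$.

\medskip
\noindent\textbf{Sampling.}
For each $S\in\Gamma$, apply Lemma~\ref{lem.sample} to $v_i:=(1,u_i,u_iu_i^\top)$, with the Frobenius norm on the last component.
Since $p|S|\geq\pi_{\min}\mathbb{E}|W|$ and $\epsilon<\frac12$, we have
\[
\frac{\delta^2p|S|}{18}\geq\log_2(2ek)\log(1/\epsilon)\geq\log(ek/\epsilon).
\]
By a union bound, with probability at least $1-\epsilon$, every $S\in\Gamma$ satisfies
\[
\Big\|\sum_{i\in S'}v_i-p\sum_{i\in S}v_i\Big\|\leq\delta p|S|.
\]
Fix such an outcome.
The three components give, in turn,
\begin{gather*}
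|S'|\geq\frac{p|S|}{1+\eta}>0,
\qquad\qquad
\|c_{S'}-c_S\|=\frac{1}{|S'|}\Big\|\sum_{i\in S'}u_i\Big\|\leq\eta,\\
X_{S'}X_{S'}^\top\preceq\sum_{i\in S'}u_iu_i^\top\preceq p\big(X_SX_S^\top+\delta|S|I\big).
\end{gather*}
Here we used that $\sum_{i\in S}u_i=0$, and that second moments are smallest about the centroid.
The last bound gives $\sum_{R\in\Gamma}\|X_{R'}\|_{2\to2}^2\leq p(\sigma^2+\delta n)$.
Since $\sigma^2\leq\sum_i\|u_i\|^2\leq n$, we also have $(1+\eta)(\sigma^2+\delta n)\leq\sigma^2+2\eta n$, and so
\begin{equation}
\label{eq.beta}
4\beta_{S'T'}^2
\leq\Big(\frac{1}{|S|}+\frac{1}{|T|}\Big)(\sigma^2+2\eta n)
\leq4\beta_{ST}^2+\frac{4\eta}{\pi_{\min}}
<4\beta_{ST}^2+2\gamma^2.
\end{equation}

\medskip
\noindent\textbf{Reflecting.}
Fix distinct $S,T\in\Gamma$, abbreviate $m:=m_{ST}$ and $w:=w_{ST}$, and consider the reflection $Q:=I-2ww^\top$.
Take any $x$ in the convex hull of $\{x_i\}_{i\in S}$ and any $y$ in the convex hull of $\{x_j\}_{j\in T}$, and put
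\[
z:=(x-c_S)-Q(y-c_T),
\qquad
z':=(x-c_{S'})-Q(y-c_{T'}).
\]
Since $Q(c_T-m)=c_S-m$, we have $z=(x-m)-Q(y-m)$.
Expanding the square gives
\begin{equation}
\label{eq.mirror}
\|x-y\|^2-\|z\|^2
=4\langle x-m,w\rangle\langle y-m,-w\rangle
\geq4\alpha_{ST}\alpha_{TS}
\geq4\beta_{ST}^2+4\gamma^2,
\end{equation}
because both margins are at least $\beta_{ST}+\gamma$.
Next, $x$ and $c_{S'}$ lie in the unit ball about $c_S$, while $y$ and $c_{T'}$ lie in the unit ball about $c_T$.
Thus $\|z\|\leq2$ and $\|z'\|\leq4$.
Since $\|z'-z\|\leq2\eta$ and $\pi_{\min}\leq\frac12$, we get
\begin{equation}
\label{eq.recenter}
\|z'\|^2-\|z\|^2
\leq\|z'-z\|\big(\|z'\|+\|z\|\big)
\leq12\eta
\leq2\gamma^2.
\end{equation}
Together, \eqref{eq.beta}, \eqref{eq.mirror} and \eqref{eq.recenter} yield
\begin{equation}
\label{eq.key}
\|x-y\|^2>\|(x-c_{S'})-Q(y-c_{T'})\|^2+4\beta_{S'T'}^2.
\end{equation}

\medskip
\noindent\textbf{Solving and assigning.}
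We apply \eqref{eq.key} twice.
When $x$ and $y$ are sampled points, it is the hypothesis of Lemma~\ref{lem.tight} for $(X',\Gamma')$, and so the SDP step returns $\Gamma'$.
When $x=x_i$ for an arbitrary $i\in S$ and $y=c_{T'}$, it gives $\|x_i-c_{T'}\|>\|x_i-c_{S'}\|$, and so the assignment step returns $\Gamma$.
\end{proof}

\end{document}
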